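# How Wide Must Untrained Graph Convolution Be for Recommendation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen et al. (CIKM 2021) proved that one layer of graph convolution on random, untrained embeddings ranks every observed item above every unobserved one in dimension $O(\Delta^3\delta^{-1}\log n)$. Here there are $n$ users and $n$ items, and all degrees lie in $[\delta,\Delta]$. In this paper, we determine how far this bound can be improved and what it becomes for multi-hop recommendation. Fix an odd $L$, and require each user to rank all items within $L$ hops above all other items. An untrained LightGCN does so in dimension $O(w_L\log n)$, where $w_L=\Delta^{2L}/\delta^{\min(L,2)}$.

We prove a matching worst-case lower bound for all linear graph networks with symmetric normalization. It allows any depth, any filters, trained weight matrices, and any frozen embedding table chosen independently of the graph. It assumes that $\Delta$ is large and that $n$ exceeds a fixed power of $\Delta$. It is tight up to a constant when $\Delta\ge\ln n$, and up to a factor $O(\ln\Delta)$ otherwise. If one table must serve all graphs at once, the dimension grows by a further factor $\Delta$, again up to $O(\ln\Delta)$.

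## 1 Introduction

LightGCN [10] scores a user and an item by propagating an embedding table over the interaction graph and taking an inner product. Shen et al. [16] discovered that much of its performance survives when the table is left at its random initialization. They proved that one untrained layer fits the observed interactions in dimension $O(\Delta^3\delta^{-1}\log n)$. They also computed the infinite-dimensional limit for any depth, which led to their closed-form method GF-CF.

These results suggest a cheap way to build embeddings, provided that the dimension can be kept small. Many choices are available: the depth, the filter, the distribution of the table, and weight matrices that can be trained while the table stays frozen. The first question is *how much of the dimension these choices can save*. Fitting observed interactions does not yet recommend anything, since new items lie at least three hops away. The second question is therefore *how the dimension grows with the number of hops*.

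This paper answers both questions for linear networks, in the worst case over graphs and for the exact-ranking criterion of [16]. The lower bounds assume that $L$ is fixed, $\Delta$ is large, and $n$ is at least a fixed power of $\Delta$. The contributions are as follows.

1. We show that the optimal dimension for $L$ hops is $\Theta(w_L\log n)$ when $\Delta\ge\ln n$, and is within $O(\ln\Delta)$ of this otherwise. For one hop it is $\Delta^2\delta^{-1}\log n$, so exactly one factor $\Delta$ can be removed from the bound of [16]. For three hops it is $\Delta^6\delta^{-2}\log n$.
2. The lower bound holds for every frozen table, every depth and all weight matrices, with no assumption on norms or margins. An ordinary Gaussian LightGCN is thus optimal in this class.
3. We show that a table serving all graphs simultaneously needs dimension $\Delta w_L\log n$, up to $O(\ln\Delta)$. The proof in [16] provides such a table for $L=1$, and for that guarantee its bound is nearly optimal.

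Section 2 defines the model and Section 3 states the results. Section 4 builds the hard instance. Section 5 discusses related work and Section 6 concludes. Proofs are in Section 7.

## 2 Preliminaries

### 2.1 Notations and Terminology

Let $\mathcal G(n,\delta,\Delta)$ be the set of bipartite graphs on $n\ge2$ labeled users and $n$ labeled items whose degrees lie in $[\delta,\Delta]$, where $1\le\delta\le\Delta\le n$. The degree of $v$ is $N_v$ and its indicator vector is $\mathbf 1_v$. The normalized adjacency matrix $\tilde A$ has entry $1/\sqrt{N_uN_i}$ on each edge $ui$. Throughout, $L$ is odd and
$$w_L=\Delta^{2L}/\delta^{\min(L,2)}.$$
Unless called absolute, constants depend only on $L$. Unnumbered constants $c,C>0$ may change from line to line.

**Definition 2.1 (Linear graph network).** A *table* of dimension $d$ is a matrix $E\in\mathbb R^{2n\times d}$ with one row $E_v$ per vertex. A *linear graph network on $E$* has score matrix
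$$S=\sum_{k,l=0}^{K}\tilde A^kE\,\Theta_{kl}\,E^T\tilde A^l, \tag{1}$$
where the depth $K$ and the matrices $\Theta_{kl}\in\mathbb R^{d\times d}$ are arbitrary.

**Definition 2.2 ($L$-separation).** The network *$L$-separates* a graph if $S_{ui}>S_{uj}$ for every user $u$ and all items $i,j$ with $\operatorname{dist}(u,i)\le L<\operatorname{dist}(u,j)$.

### 2.2 LightGCN Brief

A $K$-layer LightGCN is the case $\Theta_{kl}=\alpha_k\alpha_lI$ of (1). The one-layer score $\tilde AEE^T$ analyzed in [16] is another case. Every spectral filter on a finite graph is a polynomial in $\tilde A$, so (1) also covers arbitrary user and item filters. It covers layer concatenation and linear feature transformations as well.

The criterion of [16] is $1$-separation. For positive $\alpha_k$, the infinite-dimensional LightGCN gives a positive score exactly to the items within $2K-1$ hops. The linear filter of GF-CF does the same for three hops. Hence $L$-separation asks a finite network to reproduce only a coarse feature of these rankings: items with positive score come before items with score zero.

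## 3 On the Dimension of Frozen Embeddings

We begin with the upper bounds, which follow from standard facts on Gaussian matrices.

**Theorem 3.1.** *Let $L=2K-1$. Consider the $K$-layer LightGCN with $\alpha_K=1$, with $\alpha_{K-1}=\delta^{-1/2}$ if $K=1$ and $\alpha_{K-1}=1$ otherwise, and with all other $\alpha_k=0$. Let $E$ have independent $\mathcal N(0,1/d)$ entries. For an absolute constant $C$:*

*(a) If $d\ge Cw_L\ln n$, each fixed graph in $\mathcal G(n,\delta,\Delta)$ is $L$-separated with probability at least $1-1/n$.*

*(b) If $d\ge C\Delta w_L\ln n$, then with probability at least $1-1/n$ all these graphs are $L$-separated simultaneously.*

Our main result shows that part (a) cannot be improved by changing the table or the network.

**Theorem 3.2.** *For every odd $L$ there are $c,C_0,\Delta_0>0$ such that the following holds whenever $\Delta\ge\Delta_0$, $n\ge\Delta^{C_0}$ and $1\le\delta\le\Delta$. There is a graph $G\in\mathcal G(n,\delta,\Delta)$ with this property. Fix any table $E$ of dimension*
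$$d\le\begin{cases}c\,w_L\ln n,&\Delta\ge\ln n,\\ c\,w_L\ln n/\ln\Delta,&\Delta<\ln n,\end{cases}$$
*and relabel the users and the items of $G$ uniformly at random. With probability at least $1-n^{-1/2}$, no linear graph network on $E$ $L$-separates the relabeled graph.*

**Remark (Interpretations of Theorem 3.2).** The relabeling expresses that the table was chosen without seeing the interactions. By averaging, the theorem covers every random initialization. The depth and the weights may be chosen after seeing both the graph and the table. Some condition relating $n$ and $\Delta$ is necessary, because $E=I$ succeeds in dimension $2n$.

The hard graph has average degree $\max\{\delta,2L+4\}+o(1)$. Replacing $\Delta$ and $\delta$ by the average degree, which [16] suggests for practice, therefore cannot be turned into a guarantee.

**Remark (The value of training the table).** Each user has at most $\Delta^L$ items within $L$ hops. A table fitted to the graph can therefore $L$-separate it in dimension $2\Delta^L+1$ [2]. For bounded $\delta$, freezing the table squares this dependence on $\Delta$. A polynomial gap remains on regular graphs, where normalization plays no role: for three hops, freezing costs $\Delta^4$ instead of $\Delta^3$.

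The next theorem shows that part (b) is also nearly optimal.

**Theorem 3.3.** *Under the assumptions on $L,n,\delta,\Delta$ in Theorem 3.2, for every table $E$ of dimension $d\le c\,\Delta w_L\ln n/\ln\Delta$, some graph in $\mathcal G(n,\delta,\Delta)$ is not $L$-separated by any linear graph network on $E$.*

**Remark (Interpretations of Theorem 3.3).** The proof in [16] uses only the mutual coherence of the table, so it works for all graphs at once. Since $\Delta w_1=\Delta^3/\delta$, no table and no linear network improves that guarantee by more than $O(\ln\Delta)$ in this range of parameters.

## 4 A Unified Hard Instance

Both lower bounds use one construction. A chain of bicliques carries a weak signal from a user to an item. Further copies of the chain are attached at both ends to create interference. All copies have exactly the same spectrum, so a filter cannot keep the signal and remove the interference.

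### 4.1 A Signed Graph

Replacing $\delta$ by $\max\{\delta,2L+4\}$ shrinks $\mathcal G$ and changes $w_L$ by a bounded factor. We therefore assume $\delta\ge2L+4$. Set
$$m=\Big\lfloor\frac{\Delta}{(L+1)^2}\Big\rfloor,\qquad h=\begin{cases}6,&L=1,\\ \max\{2L+4,\lfloor\delta/(L+1)^2\rfloor\},&L\ge3,\end{cases}$$
$$\kappa=\sqrt{\delta/(m\Delta)},\qquad \varepsilon=\kappa/\sqrt h,\qquad\rho=h\varepsilon^L.$$
For large $\Delta$ we have $2L+4\le h\le\min\{\delta,m\}$ and $\kappa^2\le1/m$. Moreover,
$$\rho^{-2}=h^{L-2}(m\Delta/\delta)^L=\Theta(w_L). \tag{2}$$

Each node $z$ is *heavy*, with target degree $N_z=\Delta$, or *light*, with target degree $N_z=\delta$.

A *chain* consists of complete bipartite graphs between sets $P_j$ and $Q_j$, for $1\le j\le L$. The set $P_j$ has $h$ heavy nodes. The set $Q_j$ has $jm$ light nodes and $L+1$ heavy nodes. The sets are disjoint, except that $Q_j$ and $P_{j+1}$ share one heavy node, called a *junction*.

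The signed bipartite graph $H$ is assembled in three steps.

1. Take a *main chain* in which $P_1$ consists of users. Call its junctions $v_1,\dots,v_{L-1}$. Choose a user $v_0\in P_1$ and a heavy item $v_L\in Q_L$, and call them the *roots*.
2. For each root $v$ and each $1\le a\le L$, take a new chain $\mathcal C(v,a)$ whose set $P_a$ is on the same side as $v$. Identify a non-junction node of this $P_a$ with $v$.
3. Each root now lies in $L+1$ sets. For every two of them, identify one further heavy non-junction node of the first with one of the second, using no node twice. Give this node sign $-1$ in one of the two sets.

Every other membership of a node in a set has sign $+1$. An edge between $P_j$ and $Q_j$ gets the product of the signs of its endpoints in those sets.

The graph $H$ has $|H|\le C\Delta$ nodes. Light nodes have degree $h\le\delta$, and heavy nodes have degree at most $(L+1)^2m\le\Delta$.

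In $\mathcal C(v,a)$, let $\Pi(v,a)$ be $h-L-2\ge h/2$ nodes of $P_a$ that belong to no other set. Let $\Lambda(v,a)$ be $m$ light nodes of $Q_a$. Finally, put $\Pi(v,0)=\{v\}$.

### 4.2 Graph Convolution on the Signed Graph

Let $B$ have entry $\pm1/\sqrt{N_zN_{z'}}$ on each edge $zz'$ of $H$, according to its sign. Put $\gamma=\sqrt{hm/(\Delta\delta)}$ and $T=B/\gamma$.

For each set $W$ of a chain, let $\varphi_W$ be the unit vector supported on $W$ and proportional to $\operatorname{sign}_W(z)/\sqrt{N_z}$. Write $\sigma_j=\sqrt{j+(L+1)\kappa^2}$. The nonzero entries of $\varphi_{P_j}$ are $\pm h^{-1/2}$. Those of $\varphi_{Q_j}$ are $1/(\sigma_j\sqrt m)$ on light nodes and $\pm\kappa/\sigma_j$ on heavy nodes.

Collect the $2L$ vectors of a chain as the columns of $\Phi$. Let $J$ be the $2L\times2L$ matrix with $J_{P_jQ_j}=J_{Q_jP_j}=\sigma_j$ and zeros elsewhere. Then $T=\sum_{\text{chains}}\Phi J\Phi^T$.

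By step 3, vectors from different chains are orthogonal. Every chain has the same Gram matrix $\Sigma=\Phi^T\Phi$, which is the identity except for entries $\varepsilon/\sigma_j$ between $Q_j$ and $P_{j+1}$. Therefore
$$T^k=\sum_{\text{chains}}\Phi M_k\Phi^T,\qquad M_k=J(\Sigma J)^{k-1}\quad(k\ge1). \tag{3}$$
If $\chi$ is the characteristic polynomial of $\Sigma J$, then $T\chi(T)=0$. So every power of $T$ is a combination of $T^0,\dots,T^{2L}$.

Define $x_k=T^k\mathbf 1_{v_0}$ and $y_l=T^l\mathbf 1_{v_L}$. For $a,k\ge1$ put
$$p_a(k)=(M_k)_{P_aP_a},\qquad q_a(k)=(M_k)_{Q_aP_a}/\sigma_a,$$
and set $p_a(0)=q_a(0)=0$. By (3), for $a\ge1$,
$$x_k=\frac{p_a(k)}h\ \text{ on }\Pi(v_0,a),\qquad x_k=\frac{q_a(k)}{\sqrt{hm}}\ \text{ on }\Lambda(v_0,a). \tag{4}$$
Also by (3), $y_l$ vanishes on the chains $\mathcal C(v_0,a)$ outside the main chain. The same statements hold with $(x,v_0)$ and $(y,v_L)$ exchanged.

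### 4.3 From the Signed Graph to an Interaction Graph

We remove the signs by a two-fold lift, as in [5]. Replace each node $z$ by vertices $z^+$ and $z^-$. Replace an edge $zz'$ of sign $s$ by $z^+z'^{\,s}$ and $z^-z'^{\,-s}$. For each $z$, add $N_z-\deg_H(z)$ *filler* vertices adjacent to both $z^+$ and $z^-$.

Take $\delta$ copies of the result, and $\delta$ more copies with users and items exchanged. For each filler, join its $\delta$ ordinary copies to its $\delta$ exchanged copies by a $(\delta-2)$-regular bipartite graph.

We call the resulting graph a *block*. It has $O(\Delta^3)$ vertices, equally many users and items, and all degrees in $\{\delta,\Delta\}$. From now on $z^\pm$ refers to the first copy, and $\xi_z=E_{z^+}-E_{z^-}\in\mathbb R^d$.

**Proposition 4.1.** *Suppose a linear graph network on $E$ $L$-separates a graph. Then there is a family $\Theta=(\Theta_{kl})_{0\le k,l\le2L}$ of $d\times d$ matrices such that every block occurring as a union of components of the graph satisfies*
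$$F:=\sum_{k,l=0}^{2L}\ \sum_{z,z'\in H}x_k(z)\,y_l(z')\,\xi_z^T\Theta_{kl}\,\xi_{z'}>0. \tag{5}$$

### 4.4 Signal and Interference

Fix any such family $\Theta$. A *user probe* is a pair $\Pi=\Pi(v_0,a)$, $\Lambda=\Lambda(v_L,b)$, where $0\le a\le L$ and $1\le b\le L$. Both sets consist of users. Its matrix and its value are
$$\Gamma=\sum_{k,l}p_a(k)q_b(l)\Theta_{kl},\qquad X=\frac1{\sqrt{|\Pi|m}}\sum_{z\in\Pi}\sum_{z'\in\Lambda}\xi_z^T\Gamma\xi_{z'},$$
where $p_0(k)=x_k(v_0)$. *Item probes* are defined by exchanging $(x,v_0)$ with $(y,v_L)$ and replacing $\Theta_{kl}$ by $\Theta_{lk}^T$.

For a vector $\xi$ placed on a user, let $\psi_0(\xi)$ be the maximum of $|\xi^T\Gamma\xi|$ over all user probes. Let $\psi_1(\xi)\le\psi_0(\xi)$ be the maximum over those with $a\ge1$. For a vector placed on an item, use the item probes.

**Proposition 4.2.** *There are a constant $C_1$ and weights $\omega_z\ge0$ on the non-root nodes of the main chain, with $\sum_z\omega_z\le1$, for which the following holds. Put*
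$$Y=\psi_0(\xi_{v_0})+\psi_0(\xi_{v_L})+\sum_z\omega_z\psi_1(\xi_z).$$
*Suppose a probe satisfies $|X|\ge C_1\rho Y$. Multiply the $\xi_z$ by independent uniform signs, using one common sign on $\Pi$ and one on $\Lambda$. Then $F\le0$ with probability at least $1/648$.*

Thus $Y$ bounds the signal and $X$ measures the interference. The next two propositions show that in low dimension the interference cannot always be small. Both assume that $\Delta$ is large.

**Proposition 4.3.** *Let $n\ge\Delta^{C_0}$. Let the $\xi_z$ be independent, with one finitely supported symmetric law on users and another on items. If $d\le c\,w_L\min\{\Delta,\ln n\}$, then for every $\Theta$ we have $\mathbb P(F\le0)\ge n^{-1/10}/1296$.*

**Proposition 4.4.** *Let $n_0\ge\Delta^{C_2}$, where $C_2=28(8L+12)$. Fix a list of $n_0$ vectors in $\mathbb R^d$ for users and another for items. If $d\le c\,\Delta w_L\ln n_0/\ln\Delta$, then for every $\Theta$ we can assign distinct list entries, with signs, to the nodes of $H$ so that $F\le0$.*

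## 5 Related Works

### 5.1 Graph Filters and Embedding Dimension

Propagated random features also underlie network embedding methods such as FastRP [7]. The closest analysis of their ranking errors is by Tadić, Becker and Neville [17]. For Gaussian projections and a given polynomial filter, they compute the probability that a pair is misordered and exhibit failures caused by uneven degrees. Theorem 3.2 applies to all tables and all filters together.

Peng et al. [15] show that a shared filter cannot generate arbitrary multidimensional embeddings. Loukas [12] proves depth and width bounds for message passing with finite precision. Alon, Frankl and Rödl [2] and Bangachev et al. [3] study embeddings fitted to the relevance matrix, without and with a margin.

### 5.2 Linear Decoding of Sums

Recovering a $k$-element subset of $[n]$ from a sum of random vectors takes $O(k\log n)$ dimensions for a fixed subset [18, 19]. For linear decoding of all subsets, Garg, Kleinberg and Peng [9] prove the lower bound $\Omega(k^2\log(n/k)/\log k)$. Their setting is a single unweighted aggregation, and their bound has the same order as the case $L=1$, $\delta=\Delta$ of Theorem 3.3. The last step of Proposition 4.4 follows their idea of applying Alon's rank bound [1] to a submatrix.

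Lower bounds for distributional Johnson–Lindenstrauss maps [11] concern the approximation of norms of arbitrary vectors. Here a network need only get an ordering right, and it may choose its filters after seeing the graph. The grouping argument in Lemma 7.2 is a classical way to bound tails from below; see [13].

## 6 Conclusions

For fixed $L$ and $n$ at least a large fixed power of $\Delta$, we determined the worst-case dimension of linear graph convolution on a frozen table. The answer is $\Theta(w_L\log n)$ for large $\Delta\ge\ln n$, and an untrained Gaussian LightGCN attains it. The dimension grows by a factor $\Delta^4$ for every two hops beyond the third. This gives a reason to compute the infinite-dimensional limit in closed form, as GF-CF does.

The results concern exact separation and do not bound average recall. They do not cover nonlinear networks or tables rescaled using the degrees. A factor $O(\ln\Delta)$ remains open in Theorem 3.3, and in Theorem 3.2 when $\Delta<\ln n$.

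## 7 Proofs

In the lower bounds we take $\Delta_0$ and $C_0$ large and $c$ small. In particular, $\Delta^{2L+2}\le n^{1/25}$ and $d\le\Delta^{2L+1}\ln n$.

### 7.1 Proof of Theorem 3.1

Let $g=\alpha_{K-1}\tilde A^{K-1}+\tilde A^K$, so that $S=gEE^Tg$. Put $t=1/(20\sqrt{w_L})$. The user–item part of $g^2$ is that of $2\alpha_{K-1}\tilde A^L$. Its entries are zero beyond distance $L$. Within distance $L$ there is a walk of length exactly $L$, so they are at least $2\alpha_{K-1}\Delta^{-L}=40t/\delta$. It suffices to make every error $|S_{ui}-(g^2)_{ui}|$ smaller than $20t/\delta$.

For $k\ge1$ we have $\|\tilde A^k\mathbf 1_v\|_2\le\|\tilde A\mathbf 1_v\|_2\le\delta^{-1/2}$. Also $(\tilde A^k)_{vv'}$ equals $\sqrt{N_v/N_{v'}}$ times a random-walk probability, so $\|\tilde A^k\mathbf 1_v\|_1\le\sqrt{\Delta/\delta}$. Hence
$$\|g\mathbf 1_v\|_2\le2\delta^{-1/2},\qquad\|g\mathbf 1_v\|_1\le2\sqrt{\Delta/\delta}.$$

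(a) For fixed $x,y$, the Johnson–Lindenstrauss estimate gives $|x^T(EE^T-I)y|\le t\|x\|_2\|y\|_2$, except with probability $4e^{-cdt^2}$ for an absolute $c$. A union bound makes all errors at most $4t/\delta$.

(b) If $d\ge Ct^{-2}\Delta\ln n$, then with probability at least $1-1/n$ the same inequality holds for all $\Delta$-sparse $x,y$. This is the restricted isometry property [8, Theorem 9.2]. Split an arbitrary $x$ into pieces of $\Delta$ coordinates, in decreasing order of magnitude. The Euclidean norms of the pieces sum to at most $\|x\|_2+\|x\|_1/\sqrt\Delta$. So on every graph all errors are at most $16t/\delta$. ∎

### 7.2 Proof of Theorem 3.2

Let $G$ consist of $n_1=\lceil n^{1/5}\rceil$ blocks and a $\delta$-regular bipartite graph on the remaining vertices. The blocks use $O(n^{0.23})$ vertices, so this is possible.

There are $O(n^{0.21})$ vertices $z^\pm$ in all. Their labels are within total variation distance $n^{-1/2}/2$ of independent uniform user and item labels. With independent labels, the blocks are independent and their vectors $\xi_z$ are as in Proposition 4.3.

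We claim that for every fixed $\Theta$, a block has $F\le0$ with probability at least $p=n^{-1/10}/1296$. Let $C_3$ be a large constant. If $\ln n\le C_3\Delta\ln\Delta$, the assumption on $d$ allows us to apply Proposition 4.3.

Otherwise, put $n_0=\lfloor\frac12n^{1/(10|H|)}\rfloor$. Then $n_0\ge\Delta^{C_2}$ and $\Delta\ln n_0\ge c\ln n$. Draw two lists of $n_0$ independent vectors from the two laws. By Proposition 4.4, one of the at most $(2n_0)^{|H|}\le n^{1/10}$ signed assignments has $F\le0$. Each assignment has the law of $(\xi_z)$, which proves the claim.

It remains to handle all $\Theta$ at once. Since $F$ is linear in $\Theta$, the events $\{F\le0\}$ form a class of VC dimension at most $\nu+1$, where
$$\nu=(2L+1)^2d^2=O(n^{0.08}\ln^2n).$$
By the $\varepsilon$-net theorem [6], with probability at least $1-1/n$, an independent sample of size $Cp^{-1}(\nu\ln(1/p)+\ln n)$ meets every event of the class that has probability at least $p$. This size is $O(n^{0.18}\ln^3n)\le n_1$.

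So with probability at least $1-n^{-1/2}$, every $\Theta$ violates (5) on some block. Proposition 4.1 completes the proof. ∎

### 7.3 Proof of Theorem 3.3

Define $\nu$ as above and put $n_0=\lfloor\sqrt n\rfloor$. Choose $\nu+1$ disjoint groups of labels, each consisting of $n_0$ pairs of users and $n_0$ pairs of items. The differences of the rows of $E$ within pairs give two lists per group. Changing the sign of an entry corresponds to swapping its pair.

Each signed assignment from a group defines a convex set $\{\Theta\in\mathbb R^\nu:F>0\}$. By Proposition 4.4, the sets from any one group have empty intersection.

Lovász's colorful Helly theorem [4] states that if $\nu+1$ finite families of convex sets in $\mathbb R^\nu$ each have empty intersection, then one can select one set per family with empty intersection. Label $\nu+1$ blocks according to such a selection, and complete the graph as in Section 7.2. No $\Theta$ satisfies (5) on all blocks, so Proposition 4.1 applies. ∎

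### 7.4 Proof of Proposition 4.1

Project a walk in a block to $H$, treating each step incident to a filler as a pause. Every walk from $v_0$ to $v_L$ in $H$ visits all junctions of the main chain in order. A walk of length at most $L$ therefore projects to $v_0v_1\cdots v_L$ without pauses. All edges of this path are positive. Hence $v_0^s$ and $v_L^{s'}$ are within distance $L$ exactly when $s=s'$.

Adding the separation inequalities for the users $v_0^+$ and $v_0^-$ gives
$$(\mathbf 1_{v_0^+}-\mathbf 1_{v_0^-})^TS(\mathbf 1_{v_L^+}-\mathbf 1_{v_L^-})>0.$$

For a vector $f$ on $H$, define $\hat f(z^\pm)=\pm f(z)$, with $\hat f=0$ on all other vertices. Contributions cancel at fillers, so $\tilde A\hat f=\gamma\widehat{Tf}$. Also $E^T\hat f=\sum_zf(z)\xi_z$.

Substitute these identities into (1), and reduce the powers of $T$ using $T\chi(T)=0$. This gives (5) with new matrices $\Theta_{kl}$. The reduction is the same for all blocks. ∎

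### 7.5 Proof of Proposition 4.2

**The overlap is small.** For $k,l\le2L$ we claim
$$\sum_z|x_k(z)y_l(z)|\le(|T|^{k+l})_{v_0v_L}\le C\varepsilon^L, \tag{6}$$
where $|T|$ is taken entrywise.

Write $|T|$ as the sum over bicliques of $\sigma_j(|\varphi_{P_j}||\varphi_{Q_j}|^T+|\varphi_{Q_j}||\varphi_{P_j}|^T)$, and expand the power. There are boundedly many terms. Apart from the bounded factors $\sigma_j$, each is a product of entries and inner products of unit vectors, all at most $1$.

A nonzero term follows a sequence of bicliques from $v_0$ to $v_L$ in which consecutive bicliques intersect. Its first entry is $h^{-1/2}$. It crosses all $L-1$ junctions of the main chain, each with a factor at most $\varepsilon$. Finally, it either ends at $v_L$ in the main set $Q_L$, or passes from that set to a chain $\mathcal C(v_L,a)$. This costs at most $\max\{\kappa,2\kappa/\sqrt h\}=\kappa$. Since $h^{-1/2}\varepsilon^{L-1}\kappa=\varepsilon^L$, (6) follows.

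**The diagonal terms are controlled by $Y$.** Let $F_0$ be the part of (5) with $z=z'$. Only nodes of the main chain contribute. At a user $z$, only even $k$ and odd $l$ contribute, and $k=0$ contributes only at $v_0$.

As $\Delta\to\infty$, we have $\Sigma\to I$ and $\sigma_j\to\sqrt j$, uniformly in $\delta$. Thus, for $a,b\ge1$,
$$p_a(k)\to a^{k/2}\quad(k=2,4,\dots,2L),\qquad q_b(l)\to b^{(l-1)/2}\quad(l=1,3,\dots,2L-1).$$
At the opposite parities these quantities vanish, by bipartiteness. Both limits are invertible $L\times L$ matrices of Vandermonde type. For large $\Delta$, each $\Theta_{kl}$ with these indices is therefore a combination, with bounded coefficients, of the user probe matrices with $a\ge1$. Hence $|\xi^T\Theta_{kl}\xi|\le C\psi_1(\xi)$.

Next, $p_0(0)=1$, and $p_0(k)$ is bounded and vanishes for odd $k$. The probes with $a=0$ then give $|\xi^T\Theta_{0l}\xi|\le C\psi_0(\xi)$ for odd $l$.

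The argument for items is the same. Take $\omega_z=\sum_{k,l}|x_k(z)y_l(z)|/(C\varepsilon^L)$, with $C$ large enough that these sum to at most $1$. By (6),
$$|F_0|\le C\varepsilon^LY=C\rho Y/h. \tag{7}$$

**Random signs expose the probe.** Consider a user probe; item probes are symmetric. All $x_k$ vanish on $\Lambda$, and all $y_l$ vanish on $\Pi$ unless $\Pi$ is a single root. So (5) has no off-diagonal terms inside $\Pi$ or inside $\Lambda$.

By (4), the terms between $\Pi$ and $\Lambda$ sum to $\lambda X$. Here $\lambda=\sqrt{|\Pi|}\,h^{-3/2}$ if $a\ge1$, and $\lambda=h^{-1/2}$ if $a=0$. In both cases $\lambda\ge1/(2h)$. By (7), a suitable $C_1$ ensures that $|X|\ge C_1\rho Y$ implies $\lambda|X|\ge F_0$.

Condition on the value of the product of the two common signs that turns these terms into $-\lambda|X|$. This event has probability $1/2$. On it, $F=F_0-\lambda|X|+R$, where $R$ is a homogeneous multilinear quadratic in independent signs.

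Bonami's inequality [14] gives $\mathbb ER^4\le81(\mathbb ER^2)^2$, so Hölder's inequality gives $\mathbb E|R|\ge\|R\|_2/9$. Since $\mathbb ER=0$,
$$\tfrac12\mathbb E|R|=\mathbb E\max\{-R,0\}\le\|R\|_2\sqrt{\mathbb P(R\le0)}.$$
Thus $\mathbb P(R\le0)\ge1/324$, which also holds when $R$ is identically zero. ∎

### 7.6 Proof of Proposition 4.3

An arbitrary table may have heavy tails, so we use trimmed means. Work on an atomless probability space. For $W\ge0$, define
$$\mathbb E_\beta W=\min\{\mathbb E[W\mathbf 1_\Omega]:\mathbb P(\Omega)\ge1-\beta\}.$$
This depends only on the law of $W$, and it satisfies
$$\mathbb E_{\beta+\beta'}(W+W')\le\mathbb E_\beta W+\mathbb E_{\beta'}W',\qquad\mathbb P(W\ge t)\le\beta+\mathbb E_\beta W/t.$$

Put $\eta=n^{-1/10}$ and $\tau=\min\{m,\lfloor(\ln n)/20\rfloor\}$. Suppose that $\mathbb P(F\le0)<\eta/1296$. The sign changes in Proposition 4.2 preserve the joint law, so every probe satisfies
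$$\mathbb P(|X|\ge C_1\rho Y)<\eta/2. \tag{8}$$
Let $\theta$ be a median of $Y$. By (8), $\mathbb P(Y=0)<1/2$, so $\theta>0$.

For a probe with $a\ge1$, the variables $X$ and $Y$ are independent. Hence $\mathbb P(|X|\ge C_1\rho\theta)\le\eta$.

For a probe with $\Pi=\{v\}$, the variable $Y-\psi_0(\xi_v)$ is independent of $(\xi_v,X)$. It is at most $\theta$ with probability at least $1/2$. Hence
$$\mathbb P\big(|X|\ge C_1\rho(\theta+\psi_0(\xi_v))\big)\le\eta.$$

Apply Lemma 7.1 below with $r=|\Pi|$ and $s=m$. In the two cases use, respectively, the odd functions
$$f(\xi)=\frac{\Gamma^T\xi}{C_1\rho\theta},\qquad f(\xi)=\frac{\Gamma^T\xi}{C_1\rho(\theta+\psi_0(\xi))}.$$
Summing the conclusions over probes and nodes shows that
$$Y'=\sum_{v\in\{v_0,v_L\}}\frac{\psi_0(\xi_v)}{\theta+\psi_0(\xi_v)}+\sum_z\omega_z\frac{\psi_1(\xi_z)}\theta$$
satisfies $\mathbb E_\beta Y'\le C\rho\sqrt{d/\tau}$, with $\beta=C\Delta d\sqrt\eta=O(n^{-1/100}\ln n)$.

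By (2) and the assumption on $d$, it follows that $\mathbb P(Y'\ge1/2)<1/2$. If $Y'<1/2$, then $\psi_0(\xi_v)<\theta$ at both roots, and so $Y/\theta\le2Y'<1$. Thus $\mathbb P(Y\ge\theta)<1/2$, contradicting the choice of $\theta$. ∎

**Lemma 7.1.** *Let $\xi_1,\dots,\xi_r,\xi'_1,\dots,\xi'_s$ be i.i.d., symmetric and finitely supported in $\mathbb R^d$, and let $f:\mathbb R^d\to\mathbb R^d$ be odd. Let $\tau$ be an integer with $28\le\tau\le s$, and let $0<\eta\le\min\{e^{-2\tau},s^{-4}\}$. If*
$$\mathbb P\Big(\Big|\sum_{i,j}\langle f(\xi_i),\xi'_j\rangle\Big|\ge\sqrt{rs}\Big)\le\eta,$$
*then $\mathbb E_{26d\sqrt\eta}\,|\langle f(\xi_1),\xi_1\rangle|\le C\sqrt{d/\tau}$ for an absolute constant $C$.*

*Proof.* Let $U_i$ be independent symmetric variables, with $Z=\sum U_i$ and $V=\sum U_i^2$. Given the $|U_i|$, the Paley–Zygmund inequality shows that $Z^2\ge V/2$ with probability at least $1/12$. Hence
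$$\mathbb P(V\ge2)\le12\,\mathbb P(|Z|\ge1),\qquad\mathbb E\min\{V,2\}\le24\,\mathbb E\min\{Z^2,1\}. \tag{9}$$

Put $U_{ij}=\langle f(\xi_i),\xi'_j\rangle/\sqrt{rs}$ and $Z_j=\sum_iU_{ij}$. Given the $\xi_i$, the $Z_j$ are i.i.d. and symmetric. Outside an event of probability $\sqrt\eta\le1/(\tau s)$, the conditional probability of $|\sum_jZ_j|\ge1$ is at most $\sqrt\eta\le e^{-\tau}$. Lemma 7.2 therefore gives $\mathbb E\min\{Z_1^2,1\}\le1537/(\tau s)$. Symmetry also gives $\mathbb P(|Z_1|\ge1)\le2\eta$.

Given $\xi'_1$, the $U_{i1}$ are i.i.d. and symmetric. By (9), $V=\sum_iU_{i1}^2$ satisfies $\mathbb P(V\ge2)\le24\eta$ and $\mathbb E[V\mathbf 1_{V<2}]\le C/(\tau s)$. Exchangeability in $i$ then yields
$$\mathbb E_{24\eta}\langle f(\xi_1),\xi'_1\rangle^2\le C/\tau. \tag{10}$$

We now use the dimension. Take $t=\lceil\eta^{-1/2}\rceil$ independent copies $\zeta_1,\dots,\zeta_t$ of $\xi_1$, and put
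$$W=\sum_{j\ge2}\langle f(\zeta_1),\zeta_j\rangle^2,\qquad\ell=\zeta_1^T\Big(\sum_j\zeta_j\zeta_j^T\Big)^{+}\zeta_1,$$
where $+$ denotes the pseudoinverse. By (10), $\mathbb E_{24\sqrt\eta}W\le Ct/\tau$. The $t$ exchangeable analogues of $\ell$ sum to a rank, which is at most $d$. So $\mathbb E\ell\le d/t$ and $\mathbb P(\ell>1/2)\le2d\sqrt\eta$.

The Cauchy–Schwarz inequality gives
$$\langle f(\zeta_1),\zeta_1\rangle^2\le\ell\,\big(\langle f(\zeta_1),\zeta_1\rangle^2+W\big).$$
When $\ell\le1/2$, this implies $|\langle f(\zeta_1),\zeta_1\rangle|\le\sqrt{2\ell W}$. Discard the two exceptional events and apply Cauchy–Schwarz to the expectation. The resulting bound is $\sqrt{2(d/t)(Ct/\tau)}$, as required. ∎

**Lemma 7.2.** *Let $Z_1,\dots,Z_s$ be i.i.d. and symmetric, and let $\tau$ be an integer with $28\le\tau\le s$. If $\mathbb P(|\sum_jZ_j|\ge1)\le e^{-\tau}$, then $\mathbb E\min\{Z_1^2,1\}\le1536/(\tau s)$.*

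*Proof.* Let $g=\lfloor s/\tau\rfloor\ge s/(2\tau)$ and $W=Z_1+\dots+Z_g$. Fix $1\le j\le\tau$. The total is at least $1$ if $j$ disjoint groups of size $g$ each sum to at least $1/j$ and the remaining variables have nonnegative sum. Thus
$$\tfrac12\mathbb P(W\ge1/j)^j\le\tfrac12e^{-\tau}.$$
Taking $j=\lceil1/t\rceil$ gives $\mathbb P(|W|\ge t)\le2e^{-\tau t/2}$ for $1/\tau\le t\le1$. This bound is trivial for smaller $t$. Integration gives $\mathbb E\min\{W^2,1\}\le16/\tau^2$.

Write $b=\mathbb E\min\{Z_1^2,1\}$. Using independence and then (9),
$$\tfrac12\min\{gb,1\}\le1-(1-b)^g\le\mathbb E\min\Big\{\sum_{j\le g}Z_j^2,1\Big\}\le384/\tau^2.$$
Since $768/\tau^2<1$, we obtain $b\le768/(g\tau^2)\le1536/(\tau s)$. ∎

### 7.7 Proof of Proposition 4.4

Suppose every signed assignment has $F>0$. By Proposition 4.2, every assignment and every probe satisfy $|X|<C_1\rho Y$.

In each list, call the $\lfloor n_0/2\rfloor$ entries with smallest $\psi_0$ *low*. Let $\theta$ be the largest value of $\psi_0$ on a low entry of either list. An assignment of low entries has $0<Y\le3\theta$, so $\theta>0$.

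In a list attaining $\theta$, all remaining entries have $\psi_0\ge\theta$. By pigeonhole, a collection $\mathcal U$ of at least $n_0/(2L(L+1))$ of them satisfies $\psi_0(\xi)=|\xi^T\Gamma\xi|$ for one fixed probe. Put $r=|\Pi|$. Define $f(\xi)=\Gamma^T\xi/\theta$ if this probe has $a\ge1$, and $f(\xi)=\Gamma^T\xi/\psi_0(\xi)$ if $a=0$. Then $|\langle f(\xi),\xi\rangle|\ge1$ on $\pm\mathcal U$.

Assign distinct signed entries of $\mathcal U$ to the probe, and low entries everywhere else. We have $Y\le3\theta$ if $a\ge1$, and $Y\le3\psi_0(\xi_v)$ if $\Pi=\{v\}$. In both cases,
$$\Big|\sum_{z\in\Pi}\sum_{z'\in\Lambda}\langle f(\xi_z),\xi_{z'}\rangle\Big|<3C_1\rho\sqrt{rm}.$$

Put $\mu=3C_1\rho/\sqrt m$, so that $\mu^{-2}=\Theta(\Delta w_L)$. The signs on $\Lambda$ are free. So for any fixed assignment to $\Pi$, fewer than $m$ other entries $\xi'$ of $\mathcal U$ satisfy $|\sum_{z\in\Pi}\langle f(\xi_z),\xi'\rangle|\ge\mu\sqrt r$.

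Now let $\xi_1,\dots,\xi_r,\xi'$ be independent uniform entries of $\mathcal U$ with uniform signs. Allowing for repeated entries,
$$\mathbb P\Big(\Big|\sum_{i\le r}\langle f(\xi_i),\xi'\rangle\Big|\ge\mu\sqrt r\Big)\le\frac{r^2+r+m}{|\mathcal U|}\le\eta:=n_0^{-1/2}. \tag{11}$$
Put $t=\ln n_0/((8L+12)\ln\Delta)\ge28$. We show that $d\ge c\mu^{-2}t$, which contradicts the assumption on $d$ when its constant is small enough.

**Case $r\ge t$.** Here $a\ge1$, so $\langle f(\xi_i),\xi'\rangle=\langle\Gamma\xi'/\theta,\xi_i\rangle$. Apply Lemma 7.1 to the function $\xi\mapsto\Gamma\xi/(\theta\mu)$, with groups of sizes $1$ and $r$ and with $\tau=\lceil t\rceil$. Since $26d\sqrt\eta\le1/2$, we obtain $1/(2\mu)\le C\sqrt{d/\tau}$, as required.

**Case $r<t$.** The terms in (11) are i.i.d. given $\xi'$. By Jensen's inequality and symmetry,
$$\mathbb P\big(|\langle f(\xi_1),\xi'\rangle|\ge\mu/\sqrt r\big)\le2\eta^{1/r}.$$
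Sample $n_2=\lfloor\frac12n_0^{1/(4r)}\rfloor$ independent vectors $\zeta_i$ from the same law. By a union bound, for some sample all off-diagonal entries of the matrix $(\langle f(\zeta_i),\zeta_j\rangle)_{i,j}$ are smaller than $\mu/\sqrt r$ in absolute value. The matrix has rank at most $d$. Dividing each row by its diagonal entry preserves both properties.

Alon's theorem [1, Theorem 9.3] concerns an $n_2\times n_2$ matrix with unit diagonal and off-diagonal entries at most $\epsilon$ in absolute value, where $n_2^{-1/2}<\epsilon<1/2$. It states that the rank is at least $c\ln n_2/(\epsilon^2\ln(1/\epsilon))$.

We apply it with $\epsilon=\mu/\sqrt r$. The range condition holds because $\mu$ is small, $r/\mu^2\le C\Delta^{2L+2}$, and $n_2\ge\lfloor\Delta^{2L+3}/2\rfloor$. Therefore
$$d\ge c\,\frac r{\mu^2}\cdot\frac{\ln n_2}{\ln\Delta}\ge c\mu^{-2}t.\qquad∎$$

## References

[1] N. Alon. Problems and results in extremal combinatorics I. *Discrete Mathematics* 273, 2003.

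[2] N. Alon, P. Frankl, and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

[3] K. Bangachev, G. Bresler, J. Kogan, and Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

[4] I. Bárány. A generalization of Carathéodory's theorem. *Discrete Mathematics* 40, 1982.

[5] Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* 26, 2006.

[6] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* 36, 1989.

[7] H. Chen, S. F. Sultan, Y. Tian, M. Chen, and S. Skiena. Fast and accurate network embeddings via very sparse random projection. *CIKM*, 2019.

[8] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.

[9] N. Garg, J. Kleinberg, and K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

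[10] X. He, K. Deng, X. Wang, Y. Li, Y. Zhang, and M. Wang. LightGCN: Simplifying and powering graph convolution network for recommendation. *SIGIR*, 2020.

[11] D. Kane, R. Meka, and J. Nelson. Almost optimal explicit Johnson–Lindenstrauss families. *RANDOM*, 2011.

[12] A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.

[13] S. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the AMS* 109, 1990.

[14] R. O'Donnell. *Analysis of Boolean Functions*, Chapter 9. Cambridge University Press, 2014.

[15] S. Peng, X. Liu, K. Sugiyama, and T. Mine. How powerful is graph filtering for recommendation. arXiv:2406.08827, 2024.

[16] Y. Shen, Y. Wu, Y. Zhang, C. Shan, J. Zhang, K. B. Letaief, and D. Li. How powerful is graph convolution for recommendation? *CIKM*, 2021. arXiv:2108.07567.

[17] T. Tadić, C. Becker, and J. Neville. Node similarities under random projections: Limits and pathological cases. arXiv:2404.10148, 2024.

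[18] A. Thomas, S. Dasgupta, and T. Rosing. A theoretical perspective on hyperdimensional computing. *Journal of Artificial Intelligence Research* 72, 2021.

[19] E. Vompa. High-probability guarantees for linear accessibility in feature superposition. arXiv:2609.09556, 2026.
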